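# Elementary proofs for distributionally robust control of constrained stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Parys, Kuhn, Goulart and Morari reduced two linear control problems with worst-case conditional value-at-risk (CVaR) constraints to semidefinite programs, when only the mean and covariance of a white disturbance are known. We give short, self-contained proofs of both reductions. The finite horizon theorem concerns affine policies and losses that are maxima of convex quadratics. We derive it from the first-order conditions of one smooth problem over Gaussian mixtures, without a minimax theorem or moment duality. The infinite horizon theorem concerns zero-mean disturbances, a centred ellipsoid and strictly causal stabilising linear laws. Under stabilisability and observability assumptions, and given a stabilising Kalman filter, we derive it by comparing second moments. Both printed statements need small corrections, which we identify. Under standard filtering conditions, we also show that the infinite horizon controller is optimal among all strictly causal policies, linear or not.

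## I. Introduction

Consider the discrete-time linear system

$$\boldsymbol x_{t+1}=A\boldsymbol x_t+B\boldsymbol u_t+C\boldsymbol w_t,\qquad \boldsymbol y_t=D\boldsymbol x_t+E\boldsymbol w_t, \tag{$\mathcal S$}$$

whose disturbance is known only through its first two moments. Van Parys et al. [12] express a state constraint by bounding the CVaR of a loss under every distribution with those moments. They have two main results. Their Theorem III.1 computes the best affine policy over a finite horizon from a semidefinite program (SDP). Their Theorem IV.2 shows that the best linear law over an infinite horizon is a Kalman filter followed by a static gain, again obtained from an SDP. Both proofs import their difficult steps. We prove both theorems directly.

*Finite horizon:* The proof in [12] rests on the formula for the worst-case CVaR due to Zymler, Kuhn and Rustem [15]. That formula is obtained by exchanging a supremum and an infimum with a saddle point theorem [9], and then applying strong duality for moment problems [7]. A second known route to such bounds splits the moment matrix into pieces and realises them as a mixture; see [13] for probabilities, and [2], [11] for expected maxima of affine and quadratic functions. There, pieces of zero mass need separate treatment, and SDP duality is needed to pass between the maximisation and minimisation forms.

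We borrow the splitting idea and combine it with the logarithmic barrier of interior point methods [4, Ch. 11]. The barrier keeps every piece positive definite, so that each can be taken Gaussian. The CVaR level enters as one linear equation on the pieces, and the Lagrange multipliers are the variables of the desired SDP. A single stationarity condition thus replaces the saddle point theorem, the duality theorem and the treatment of degenerate pieces.

*Infinite horizon:* The proof in [12] uses the same formula and a projection property of moment sets [14] to reach a constrained $\mathcal H_2$ problem. It then appeals to scalarisation [3], to the solution of the unconstrained $\mathcal H_2$ problem, and to synthesis by linear matrix inequalities (LMIs). We use none of these. One explicit distribution turns the CVaR constraint into a trace constraint. Every admissible law then yields a feasible point of the SDP, and an optimal point yields a law that is at least as good. Optimising over covariance matrices in this way is an established idea, and the closest work is that of Gattami [5], [6] on power constraints. Apart from matrix algebra, our two proofs need only the Lagrange multiplier rule for linear equations and the Hautus test.

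*Outline:* Section II evaluates the worst-case CVaR. Sections III and IV state the two theorems, together with the extension to nonlinear policies. Section V explains by examples where our statements differ from the printed ones. The proofs of the theorems are in the Appendix.

### Notation and definitions

Random vectors are in boldface. We write $\mathbb I$ for an identity matrix, and $\mathbb S^n$, $\mathbb S^n_+$ for the symmetric and the positive semidefinite matrices of order $n$. The *second moment* of $\boldsymbol z$ is $\mathbb E\{\boldsymbol z\boldsymbol z^\top\}$. A matrix is *stable* if its spectral radius is less than one. In $\mathcal S$, the state, input and disturbance have dimensions $n$, $m$ and $d$.

## II. Distributionally robust CVaR constraints

Let $\mathcal P_\infty$ be the set of all distributions under which the $\boldsymbol w_t$, $t\ge0$, are mutually uncorrelated, with mean $\mu$ and covariance $\mathbb I$. Fix $\epsilon\in(0,1)$.

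**Definition II.1** (Worst-case CVaR [8], [15])**.** *For a random loss $\boldsymbol\ell$, let*

$$\mathbb P\text{-CVaR}_\epsilon(\boldsymbol\ell):=\inf_{\beta\in\mathbb R}\Big\{\beta+\tfrac1\epsilon\mathbb E_{\mathbb P}\{(\boldsymbol\ell-\beta)^+\}\Big\},\qquad \rho(\boldsymbol\ell):=\sup_{\mathbb P\in\mathcal P_\infty}\mathbb P\text{-CVaR}_\epsilon(\boldsymbol\ell).$$

Let $T$ be an event of probability $\epsilon$, which may depend on auxiliary randomness. Since $(\boldsymbol\ell-\beta)^+\ge(\boldsymbol\ell-\beta)1_T$ for every $\beta$, we have

$$\mathbb P\text{-CVaR}_\epsilon(\boldsymbol\ell)\ \ge\ \tfrac1\epsilon\,\mathbb E_{\mathbb P}\{\boldsymbol\ell\,1_T\}. \tag{1}$$

Fix a horizon $N$, and put $\boldsymbol w:=(1,\boldsymbol w_0^\top,\dots,\boldsymbol w_{N-1}^\top)^\top\in\mathbb R^k$ with $k:=Nd+1$. The second moment $M$ of $\boldsymbol w$ is the same throughout $\mathcal P_\infty$. It is positive definite, because the Schur complement of its leading entry is $\mathbb I$. Let $\theta$ be the first unit vector and $\Theta:=\theta\theta^\top$, so that $\boldsymbol w^\top\Theta\boldsymbol w=1$.

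The following formula is that of [15]. Its proof is the main simplification offered here.

**Lemma II.1** (Maxima of quadratics)**.** *Let $H_1,\dots,H_I\in\mathbb S^k$ and $\boldsymbol\ell:=\max_i\boldsymbol w^\top H_i\boldsymbol w$. Then*

$$\rho(\boldsymbol\ell)=\min\Big\{\beta+\tfrac1\epsilon\operatorname{Tr}\{MX\}\ :\ X\succeq0,\ \ X\succeq H_i-\beta\Theta\ \ \forall i\Big\}, \tag{2}$$

*and the minimum is attained.*

*Proof:* If $(\beta,X)$ is feasible, then $(\boldsymbol\ell-\beta)^+\le\boldsymbol w^\top X\boldsymbol w$. Taking expectations proves "$\le$".

For the converse, call $(M_0,\dots,M_I)$ a *split* if

$$M_i\succ0,\qquad \sum_{i=0}^I M_i=M,\qquad \sum_{i=1}^I\operatorname{Tr}\{\Theta M_i\}=\epsilon .$$

One example is $M_0=(1-\epsilon)M$ and $M_i=\epsilon M/I$ for $i\ge1$. Given a split, the numbers $p_i:=\operatorname{Tr}\{\Theta M_i\}$ are positive and sum to one. The matrix $M_i/p_i$ is positive definite with leading entry one, so it is the second moment of $(1,\boldsymbol g_i^\top)^\top$ for some Gaussian vector $\boldsymbol g_i$.

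Draw an index $i$ with probability $p_i$ and set $\boldsymbol w=(1,\boldsymbol g_i^\top)^\top$. Draw all later disturbances independently, with mean $\mu$ and covariance $\mathbb I$. This distribution lies in $\mathcal P_\infty$, and the event $\{i\ge1\}$ has probability $\epsilon$. By (1),

$$\epsilon\,\rho(\boldsymbol\ell)\ \ge\ \sum_{i=1}^I\operatorname{Tr}\{H_iM_i\}. \tag{3}$$

Now fix $\tau>0$ and choose the split that maximises

$$\sum_{i=1}^I\operatorname{Tr}\{H_iM_i\}+\tau\sum_{i=0}^I\log\det M_i .$$

A maximiser exists, because the splits form a bounded set and the objective tends to $-\infty$ when some $M_i$ approaches a singular matrix. The two equality constraints are linear, so they have Lagrange multipliers $X\in\mathbb S^k$ and $\beta\in\mathbb R$:

$$X=\tau M_0^{-1},\qquad X+\beta\Theta=H_i+\tau M_i^{-1}\quad(i\ge1).$$

In particular, $(\beta,X)$ is feasible in (2). Multiply each equation by its $M_i$, take traces and add. Together with (3), this gives

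$$\epsilon\beta+\operatorname{Tr}\{MX\}=\sum_{i=1}^I\operatorname{Tr}\{H_iM_i\}+\tau k(I+1)\ \le\ \epsilon\,\rho(\boldsymbol\ell)+\tau k(I+1).$$

Letting $\tau\to0$ proves "$\ge$".

Finally, feasible points satisfy $\beta\ge\operatorname{Tr}\{MH_1\}-\operatorname{Tr}\{MX\}$. As $\epsilon<1$ and $M\succ0$, an upper bound on the objective therefore bounds $X$ and then $\beta$. The sublevel sets are compact, so the minimum is attained. ∎

The infinite horizon problem needs only the centred case [12, Corollary II.1], which has a direct proof. For $\mu=0$, define $\mathbb P^\circ\in\mathcal P_\infty$ by one coin toss. On an event $T$ of probability $\epsilon$, the $\boldsymbol w_t$ are independent Gaussian vectors with mean zero and covariance $\mathbb I/\epsilon$. Off $T$, they all vanish. This is modelled on the two-point distribution that makes Markov's inequality tight.

**Lemma II.2** (Centred losses)**.** *Let $\mu=0$ and $E_0\succeq0$, and let $\boldsymbol z$ be a linear function of finitely many $\boldsymbol w_t$. Then*

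$$\rho(\boldsymbol z^\top E_0\boldsymbol z+e^0)=e^0+\tfrac1\epsilon\mathbb E\{\boldsymbol z^\top E_0\boldsymbol z\}.$$

*Proof:* The expectation is the same throughout $\mathcal P_\infty$. The choice $\beta=e^0$ in Definition II.1 gives "$\le$". Under $\mathbb P^\circ$ we have $\boldsymbol z=0$ off $T$, so (1) gives "$\ge$". ∎

## III. Finite horizon distributionally robust control problems

Let the initial state be known. The stacked input is $\boldsymbol u=U\boldsymbol w$, where $U$ lies in a linear space $\mathcal N$ that encodes causality. In [12], $\mathcal N$ describes the affine functions of the purified observations, but our proof applies to any linear space. Iterating $\mathcal S$ gives

$$\boldsymbol u_t=U_t\boldsymbol w,\qquad \boldsymbol x_t=G_t\boldsymbol w,\qquad G_t:=\mathcal B_tU+\mathcal C_t,$$

where $U_t$ is a block row of $U$, and $\mathcal B_t$, $\mathcal C_t$ depend only on the system and the initial state.

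*Control constraints:* Given $\alpha_i>0$, $E_i\in\mathbb S^n_+$, $e_i\in\mathbb R^n$ and $e_i^0\in\mathbb R$, let

$$L(x):=\max_{i=1,\dots,I}\ \alpha_i\big(x^\top E_ix+2e_i^\top x+e_i^0\big).$$

We call $U\in\mathcal N$ *admissible* if $\rho(L(\boldsymbol x_t))\le0$ for $t=0,\dots,N-1$.

*Objective function:* For $Q,Q_f\succeq0$, $R\succ0$ and a discount factor $\gamma\in(0,1]$, the cost is

$$J_N(U):=\sup_{\mathbb P\in\mathcal P_\infty}\mathbb E_{\mathbb P}\Big\{\sum_{t=0}^{N-1}\gamma^t\big[\boldsymbol x_t^\top Q\boldsymbol x_t+\boldsymbol u_t^\top R\boldsymbol u_t\big]+\gamma^N\boldsymbol x_N^\top Q_f\boldsymbol x_N\Big\}.$$

The expectation depends on $\mathbb P$ only through $M$. Hence $J_N$ is the convex quadratic

$$J_N(U)=\sum_{t=0}^{N-1}\gamma^t\operatorname{Tr}\big\{(G_t^\top QG_t+U_t^\top RU_t)M\big\}+\gamma^N\operatorname{Tr}\{G_N^\top Q_fG_NM\}.$$

To state the theorem, put

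$$\Gamma_t^i:=\begin{pmatrix}\alpha_iP_t^i&\alpha_iG_t^\top e_i\\ \alpha_ie_i^\top G_t&\alpha_ie_i^0-\beta_t\end{pmatrix},\qquad \Lambda:=\begin{pmatrix}\mathbb I\\ \theta^\top\end{pmatrix}\in\mathbb R^{(k+1)\times k}.$$

**Theorem III.1** (CVaR constrained control; [12, Theorem III.1])**.** *A matrix $U$ is admissible if and only if it is part of a feasible point of the SDP*

$$\begin{aligned}\inf\quad&J_N(U)\\ \text{s.t.}\quad&U\in\mathcal N,\quad\beta_t\in\mathbb R,\quad X_t,P_t^i\in\mathbb S^k_+,\\ &\beta_t+\tfrac1\epsilon\operatorname{Tr}\{MX_t\}\le0,\qquad X_t\succeq\Lambda^\top\Gamma_t^i\Lambda,\\ &\begin{pmatrix}P_t^i&G_t^\top E_i^{1/2}\\ E_i^{1/2}G_t&\mathbb I\end{pmatrix}\succeq0,\qquad 0\le t<N,\quad 1\le i\le I.\end{aligned} \tag{4}$$

*In particular, the best admissible affine policies are exactly the $U$-components of the solutions of (4).*

*Proof:* See the Appendix. ∎

The factor $\Lambda$ corrects a mismatch of dimensions in [12], which is discussed in Section V-A.

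## IV. Infinite horizon distributionally robust control problems

Now let $\mu=0$ and $\boldsymbol x_0=0$. Let $\Pi_\infty$ be the set of laws $\boldsymbol u_t=\sum_{s<t}\Phi_{t-s}\boldsymbol y_s$, of any order, that are exponentially stabilising. This means that the closed-loop responses of $(\boldsymbol x_t,\boldsymbol u_t)$ to an initial state and to a disturbance impulse decay exponentially. For such a law, the second moment of $(\boldsymbol x_t,\boldsymbol u_t)$ converges. The limit is the same for all $\mathbb P\in\mathcal P_\infty$, and it is unchanged if $\boldsymbol x_0$ is replaced by a random vector with finite second moment.

Given $E_0\succ0$, $Q\succeq0$, $R\succ0$ and $L_0(x):=x^\top E_0x+e^0$, the problem is

$$\inf_{\pi\in\Pi_\infty}\ \lim_{t\to\infty}\mathbb E\{\boldsymbol x_t^\top Q\boldsymbol x_t+\boldsymbol u_t^\top R\boldsymbol u_t\}\quad\text{s.t.}\quad\limsup_{t\to\infty}\rho(L_0(\boldsymbol x_t))\le0. \tag{$\mathcal R_\infty$}$$

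For $Y\in\mathbb S^n_+$, write

$$V:=DYD^\top+EE^\top,\qquad S:=(AYD^\top+CE^\top)V^{-1},\qquad W:=SVS^\top .$$

**Assumption IV.1.** *The pair $(A,B)$ is stabilisable and $(Q^{1/2},A)$ is observable. The Riccati equation*

$$Y=AYA^\top+CC^\top-W \tag{5}$$

*has a solution $Y\succeq0$ for which $V\succ0$ and $A-SD$ is stable.*

The condition on (5) is necessary for the controller below to be defined and stabilising. It holds under the standard filtering conditions

$$CE^\top=0,\qquad EE^\top\succ0,\qquad (A,C)\text{ controllable},\qquad (D,A)\text{ detectable}. \tag{6}$$

Under (6), $Y$ is the unique positive definite solution of (5), and the iterates of the right-hand side of (5) from $Y_0=0$ converge to it [1, Ch. 4].

**Theorem IV.1** (Optimal linear feedback law; [12, Theorem IV.2])**.** *Under Assumption IV.1, problem $\mathcal R_\infty$ is feasible if and only if the SDP*

$$\begin{aligned}\inf\quad&\operatorname{Tr}\{Q(Y+P)\}+\operatorname{Tr}\{RX\}\\ \text{s.t.}\quad&P\in\mathbb S^n_+,\quad Z\in\mathbb R^{m\times n},\quad X\in\mathbb S^m_+,\\ &\begin{pmatrix}X&Z\\Z^\top&P\end{pmatrix}\succeq0,\qquad e^0+\tfrac1\epsilon\operatorname{Tr}\{E_0(Y+P)\}\le0,\\ &\begin{pmatrix}P-APA^\top-BZA^\top-AZ^\top B^\top-W&BZ\\Z^\top B^\top&P\end{pmatrix}\succeq0\end{aligned} \tag{7}$$

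*is feasible. In that case both problems have solutions, and their optimal values agree. For every solution $(P^\star,Z^\star,X^\star)$ of (7), there is a gain $K$ with $KP^\star=Z^\star$ and $A+BK$ stable. For any such gain, the law*

$$\pi^\star:\quad\hat{\boldsymbol x}_{t+1}=(A+BK)\hat{\boldsymbol x}_t+S(\boldsymbol y_t-D\hat{\boldsymbol x}_t),\qquad\boldsymbol u_t=K\hat{\boldsymbol x}_t,\qquad\hat{\boldsymbol x}_0=0, \tag{8}$$

*solves $\mathcal R_\infty$ and satisfies $\rho(L_0(\boldsymbol x_t))\le0$ at every time $t$. If $P^\star\succ0$, then $K=Z^\star(P^\star)^{-1}$.*

*Proof:* See the Appendix. ∎

When $CE^\top=0$, the formulas (5), (7) and (8) are those of [12]. Our argument also removes the restriction to linear laws, because $\mathbb P^\circ$ is Gaussian on the event $T$. Lower bounds from a Gaussian least favourable distribution were used for unconstrained Wasserstein problems in [10].

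**Corollary IV.1** (Nonlinear policies)**.** *Suppose that Assumption IV.1 and (6) hold. Let each $\boldsymbol u_t$ be a Borel function of $\boldsymbol y_0,\dots,\boldsymbol y_{t-1}$, and suppose that $\limsup_t\rho(L_0(\boldsymbol x_t))\le0$. Then*

$$J_\infty:=\limsup_{N\to\infty}\ \sup_{\mathbb P\in\mathcal P_\infty}\frac1N\sum_{t=0}^{N-1}\mathbb E_{\mathbb P}\{\boldsymbol x_t^\top Q\boldsymbol x_t+\boldsymbol u_t^\top R\boldsymbol u_t\}$$

*is at least the optimal value of (7). Hence, if (7) is feasible, $\pi^\star$ is optimal among all such policies.*

*Proof:* See the Appendix. ∎

## V. Comparison with the printed statements

This section is not needed for the proofs. It accounts for the differences between our theorems and those of [12].

### A. Finite horizon

The program printed in [12] takes $X_t\succeq\Gamma_t^i$ of order $k+1$ and pairs it with a moment matrix of order $k$. The constant coordinate is counted twice, and $\Lambda$ in (4) merges the two copies.

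Alternatively, one could keep a variable $\tilde X_t\succeq0$ of order $k+1$ with $\tilde X_t\succeq\Gamma_t^i$, and pair it with $\Lambda M\Lambda^\top$. Every feasible point of this padded program gives one of (4), through $X_t=\Lambda^\top\tilde X_t\Lambda$.

Conversely, suppose that $U$ satisfies all CVaR constraints strictly. Adding a small multiple of $\mathbb I$ makes $X_t\succ0$ and $X_t\succ\Lambda^\top\Gamma_t^i\Lambda$. Put $v:=(\theta^\top,-1)^\top$, so that $v^\perp$ is the range of $\Lambda$. By a Schur complement, $\tilde X_t=\operatorname{diag}(X_t,0)+c\,vv^\top$ is feasible for large $c$. By convexity, the two programs therefore have the same value whenever such a $U$ exists.

Without strict feasibility the padded program can fail. Take $n=N=1$, $L(x)=x^2-1$ and $\boldsymbol x_0=1$, so that every policy is admissible. The constraints of (4) force $\beta_0=0$, $X_0=0$ and $P_0^1=\Theta$. The positive semidefinite matrices $\tilde X_0$ and $\tilde X_0-\Gamma_0^1$ would then both annihilate $\Lambda$. This is impossible, since $\Gamma_0^1=\operatorname{diag}(\Theta,-1)$ does not.

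### B. Infinite horizon

The source assumes that "$(C,A)$" is observable, which does not match the dimensions of $C$. The condition on (5) takes its place. There are three further differences.

*Strict causality:* The text of [12] lets $\boldsymbol u_t$ depend on $\boldsymbol y_t$, but its controller does not, and the theorem is false for that larger class. Take $A=B=D=E_0=1$, $C=(1,0)$, $E=(0,\tfrac12)$ and $e^0=-2/\epsilon$. The constraint then says that the state variance is at most $2$. The law $\boldsymbol u_t=-\boldsymbol y_t$ achieves variance $5/4$. However, $W=1$ and $Y>1$, and (12) below gives $P\ge W$. So (7) is infeasible.

*Correlated noise:* The printed formulas omit the term $CE^\top$, which matters when it is nonzero. Take $A=B=C=D=E=1$ with the same constraint. Then $Y=0$ and $S=1$, and (8) with $K=-1$ achieves variance $1$. Omitting the term gives $W=1$ and $Y>1$, and again an infeasible program.

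*Singular solutions:* The printed theorem asserts $P^\star\succ0$. Take $A=0$, $B=D=Q=R=1$, $C=(1,0)$ and $E=(0,1)$. Then $W=0$, and whenever (7) is feasible its only solution has $P^\star=0$. This is why Theorem IV.1 specifies the gain by $KP^\star=Z^\star$.

## VI. Conclusion

With the corrections of Section V, both design theorems of [12] have elementary proofs. Over a finite horizon, the SDP variables are the Lagrange multipliers of a regularised choice of Gaussian mixture. Over an infinite horizon, they are the second moments of the state estimate and the input. Under the conditions (6), the second interpretation also shows that strictly causal nonlinear policies offer no advantage.

## Appendix

### Proof of Theorem III.1

Since $\boldsymbol x_t=G_t\boldsymbol w$ and $\theta^\top\boldsymbol w=1$, we have $L(\boldsymbol x_t)=\max_i\boldsymbol w^\top H_t^i\boldsymbol w$, where

$$H_t^i:=\alpha_i\big(G_t^\top E_iG_t+G_t^\top e_i\theta^\top+\theta e_i^\top G_t+e_i^0\Theta\big).$$

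By Lemma II.1, $\rho(L(\boldsymbol x_t))\le0$ holds if and only if there are $\beta_t$ and $X_t\succeq0$ with

$$\beta_t+\tfrac1\epsilon\operatorname{Tr}\{MX_t\}\le0,\qquad X_t\succeq H_t^i-\beta_t\Theta\quad\forall i. \tag{9}$$

The last LMI in (4) is equivalent to $P_t^i\succeq G_t^\top E_iG_t$, and

$$\Lambda^\top\Gamma_t^i\Lambda=H_t^i-\beta_t\Theta+\alpha_i\big(P_t^i-G_t^\top E_iG_t\big).$$

Thus the constraints of (4) imply (9). Conversely, (9) implies them with $P_t^i=G_t^\top E_iG_t$. ∎

### Proof of Theorem IV.1

Alongside any policy we can run the estimator

$$\hat{\boldsymbol x}_{t+1}=A\hat{\boldsymbol x}_t+B\boldsymbol u_t+S\boldsymbol\nu_t,\qquad\boldsymbol\nu_t:=\boldsymbol y_t-D\hat{\boldsymbol x}_t,\qquad\hat{\boldsymbol x}_0=0.$$

The error $\tilde{\boldsymbol x}_t:=\boldsymbol x_t-\hat{\boldsymbol x}_t$ does not depend on the policy, because

$$\boldsymbol\nu_t=D\tilde{\boldsymbol x}_t+E\boldsymbol w_t,\qquad\tilde{\boldsymbol x}_{t+1}=A\tilde{\boldsymbol x}_t+C\boldsymbol w_t-S\boldsymbol\nu_t .$$

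Suppose that $\tilde{\boldsymbol x}_t$ has second moment $Y$ and is uncorrelated with $\boldsymbol w_t$. Then $\boldsymbol\nu_t$ has second moment $V$, and $\mathbb E\{(A\tilde{\boldsymbol x}_t+C\boldsymbol w_t)\boldsymbol\nu_t^\top\}=SV$. With (5), this gives the usual Kalman identities

$$\mathbb E\{\tilde{\boldsymbol x}_{t+1}\boldsymbol\nu_t^\top\}=0,\qquad\mathbb E\{\tilde{\boldsymbol x}_{t+1}\tilde{\boldsymbol x}_{t+1}^\top\}=Y. \tag{10}$$

*Step 1: From a law to a feasible point.* Let $\pi$ be feasible in $\mathcal R_\infty$. By Lemma II.2, both its cost and its constraint depend only on limiting second moments. To compute these, we may start the plant from a zero-mean $\boldsymbol x_0$ that has second moment $Y$ and is uncorrelated with the disturbances.

By (10) and induction, $\tilde{\boldsymbol x}_t$ has second moment $Y$, and both $\tilde{\boldsymbol x}_t$ and $\boldsymbol\nu_t$ are uncorrelated with $\boldsymbol\nu_0,\dots,\boldsymbol\nu_{t-1}$. Since $\boldsymbol y_s=D\hat{\boldsymbol x}_s+\boldsymbol\nu_s$, the pair $(\boldsymbol u_t,\hat{\boldsymbol x}_t)$ is a linear function of $\boldsymbol\nu_0,\dots,\boldsymbol\nu_{t-1}$. It is therefore uncorrelated with $\tilde{\boldsymbol x}_t$ and $\boldsymbol\nu_t$. Writing its second moment as $\left(\begin{smallmatrix}X_t&Z_t\\Z_t^\top&P_t\end{smallmatrix}\right)$, we obtain

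$$\begin{aligned}&\mathbb E\{\boldsymbol x_t\boldsymbol x_t^\top\}=Y+P_t,\qquad\mathbb E\{\boldsymbol u_t\boldsymbol x_t^\top\}=Z_t,\\ &P_{t+1}=AP_tA^\top+BZ_tA^\top+AZ_t^\top B^\top+BX_tB^\top+W.\end{aligned} \tag{11}$$

In particular, $(P_t,Z_t,X_t)$ converges to some $(P,Z,X)$. The limit satisfies the first LMI and the trace constraint of (7), and its objective value is the cost of $\pi$. By (11), the upper left block of the second LMI equals $BXB^\top$. That LMI is therefore the first one, multiplied on the left by $\operatorname{diag}(B,\mathbb I)$ and on the right by its transpose. Hence $(P,Z,X)$ is feasible.

*Step 2: From a feasible point to a law.* Let $(P,Z,X)$ be feasible in (7). The first LMI gives $\ker P\subseteq\ker Z$, so $Z=KP$ for some $K$. Take any such $K$ and put $F:=A+BK$. Multiply the two LMIs on the left by $(\mathbb I,-K)$ and $(\mathbb I,-BK)$ respectively, and on the right by the transposes. This gives

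$$X\succeq KPK^\top,\qquad P\succeq FPF^\top+W. \tag{12}$$

Under the law (8), the pair $(\hat{\boldsymbol x}_t,\tilde{\boldsymbol x}_t)$ obeys a linear recursion driven by $\boldsymbol w_t$. Its second moment is therefore updated by an affine map that preserves the order $\preceq$. By (10) and (12), this map sends $\operatorname{diag}(P,Y)$ to

$$\operatorname{diag}(FPF^\top+W,\,Y)\preceq\operatorname{diag}(P,Y).$$

The second moment starts at zero, so it stays below $\operatorname{diag}(P,Y)$. Hence, for all $t$,

$$\mathbb E\{\boldsymbol x_t\boldsymbol x_t^\top\}\preceq Y+P,\qquad\mathbb E\{\boldsymbol u_t\boldsymbol u_t^\top\}\preceq X.$$

By Lemma II.2, the CVaR constraint holds at every time. Moreover, no expected stage cost exceeds the objective value of $(P,Z,X)$.

*Step 3: Existence and stability.* On a sublevel set of (7), $E_0\succ0$ bounds $P$, $R\succ0$ bounds $X$, and the first LMI bounds $Z$. So (7) has a solution if it is feasible. Let $(P,Z,X)$ be one, with $K$ and $F$ as in Step 2.

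Iterating (12) shows that $\bar P:=\sum_{j\ge0}F^jW(F^j)^\top$ converges and that $\Delta:=P-\bar P\succeq0$. Since $\bar P=F\bar PF^\top+W$, the point $(\bar P,K\bar P,K\bar PK^\top)$ is a stationary solution of the recursion in (11). It satisfies the LMIs as in Step 1, and the trace constraint because $\bar P\preceq P$. Its objective value is smaller than that of $(P,Z,X)$ by at least $\operatorname{Tr}\{(Q+K^\top RK)\Delta\}$. Optimality thus forces $Q\Delta=0$ and $K\Delta=0$, and so

$$\Delta\succeq F\Delta F^\top=A\Delta A^\top .$$

The range of $\Delta$ is then an $A$-invariant subspace of $\ker Q$, and observability gives $\Delta=0$. It follows that $F^jP(F^j)^\top$ is the tail of a convergent series and tends to zero. If $P\succ0$, this says that $F$ is stable.

If $P$ is singular, its range is $F$-invariant by (12), and $F$ is stable on it. In an orthonormal basis that begins with a basis of this range,

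$$F=\begin{pmatrix}F_{11}&F_{12}\\0&F_{22}\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\B_2\end{pmatrix},$$

with $F_{11}$ stable. The pair $(F,B)$ is stabilisable, so $(F_{22},B_2)$ is stabilisable by the Hautus test. Choose $K_2$ with $F_{22}+B_2K_2$ stable. Adding $(0,K_2)$ to $K$ preserves $KP=Z$ and makes $A+BK$ stable.

In the coordinates $(\hat{\boldsymbol x},\tilde{\boldsymbol x})$, the closed loop is block triangular with diagonal blocks $A+BK$ and $A-SD$. Thus $\pi^\star\in\Pi_\infty$. By Step 2, it is feasible and costs at most the value of (7). By Step 1, no feasible law costs less. ∎

### Proof of Corollary IV.1

We may assume that $J_\infty<\infty$. Under $\mathbb P^\circ$, condition on $T$ and multiply all signals by $\sqrt\epsilon$. The result is the system $\mathcal S$ with independent standard Gaussian disturbances and a strictly causal Borel policy. Let $\bar{\mathbb E}$ denote expectation in this rescaled system. By (1) and the nonnegativity of the stage cost,

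$$\limsup_{t\to\infty}\Big(e^0+\tfrac1\epsilon\bar{\mathbb E}\{\boldsymbol x_t^\top E_0\boldsymbol x_t\}\Big)\le0,\qquad\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\bar{\mathbb E}\{\boldsymbol x_t^\top Q\boldsymbol x_t+\boldsymbol u_t^\top R\boldsymbol u_t\}\le J_\infty. \tag{13}$$

As $R\succ0$, all inputs, and hence all states, have finite second moments.

Repeat Step 1 with $\boldsymbol x_0=0$. Use the Riccati iterates $Y_t$ from $Y_0=0$, and the corresponding $S_t$ and $W_t$, in place of $Y$, $S$ and $W$. The errors $\tilde{\boldsymbol x}_t$ and innovations $\boldsymbol\nu_t$ are linear in the disturbances, whatever the policy, so they are jointly Gaussian with mean zero. Hence $(\tilde{\boldsymbol x}_t,\boldsymbol\nu_t)$ is independent of $\boldsymbol\nu_0,\dots,\boldsymbol\nu_{t-1}$. It is then also independent of $(\boldsymbol u_t,\hat{\boldsymbol x}_t)$, which is a function of those variables. So (11) holds with $Y_t$ and $W_t$, which converge to $Y$ and $W$ under (6).

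By (13), the sequence $P_t$ is bounded, and so are the averages of $(P_t,Z_t,X_t)$ over $t<N$. Let $(P,Z,X)$ be a limit point of these averages. Since $(P_N-P_0)/N\to0$, it is a stationary solution of the recursion in (11), and it satisfies both LMIs as in Step 1. By (13), it also satisfies the trace constraint and has objective value at most $J_\infty$. ∎
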